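# Merging Lexicalized Well-Founded Grammars: Unambiguity Can Square the Growth Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A merge of Lexicalized Well-Founded Grammars should derive every string–meaning pair that its modules derive, and should give each pair only one derivation. We show that these two requirements can force exponential overgeneralization. For every $k\ge2$ we construct two unambiguous modules that together generate $k^{n/2+o(n)}$ strings of length at most $n$, while every unambiguous merge generates more than $k^n/n^5$ for infinitely many $n$. The merge may use any number of new nonterminals, rules and attributes. The same bound holds for a family of $r+1$ modules when $r$ derivations per pair are allowed. Our modules are *plain*: their rules only assign categories and identify head variables. For plain modules the exponent is optimal, since growth rate $\gamma$ always admits an unambiguous merge with growth rate arbitrarily close to $\gamma^2$ or smaller. In terms of formal languages, covering a context-free language by an unambiguous one can always be done with a factor of two in entropy plus an arbitrarily small term, and the factor two is already necessary for a union of two deterministic languages.

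**Keywords** Grammar merging, constraint-based grammars, overgeneralization, inherent ambiguity, growth rate.

## 1. Introduction

Large grammars are developed in parts, which must then be combined. For context-free grammars, this problem has been studied through operations on rule sets (Wintner, 2002). For Lexicalized Well-Founded Grammars (LWFGs), Muresan, Muresan and Klavans (2005) proposed to pool the examples of the parts and learn a new grammar from them. Their framework asks two things of the result. It must derive all the *syntagmas*, or string–meaning pairs, of its modules (their Theorem 4). It must also be unambiguous, because their learning and example-generation algorithms are defined for unambiguous grammars. They observe that a merge may overgeneralize, and propose chains of nonterminals and discriminative attributes as remedies. Later work developed the search space and the learning of constraints (Muresan & Rambow, 2007; Muresan, 2010, 2012). Here we ask how much overgeneralization is unavoidable, whatever merging method is used.

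The theory of inherent ambiguity shows that a union of unambiguous context-free languages may have no unambiguous grammar (Parikh, 1966; Ginsburg & Ullian, 1966; Ogden, 1968; Flajolet, 1987). Some context-free languages have no grammar of bounded ambiguity (Shamir, 1971; Koechlin, 2022), and for finite languages removing ambiguity can cause a doubly exponential increase in size (Mengel & Vinall-Smeeth, 2024). These results concern grammars for exactly the given language. A merge is free to add strings, and this can be cheap. The inherently ambiguous language $\{a^ib^jc^l : i=j \text{ or } j=l\}$, for instance, lies in $a^*b^*c^*$, which is only polynomially larger.

Approximation has mostly been studied with regular languages (Eisman & Ravikumar, 2005; Sin'ya, 2021). The closest result we know for unambiguous languages is due to Sin'ya (2021, Corollary 16). A language of Kemp (1980) has transcendental density, so unambiguous languages cannot approximate it with an error of density zero. However, even regular languages approximate it with arbitrarily small error (Sin'ya, 2021, Corollary 31). We know of no earlier context-free language whose unambiguous supersets have growth rates bounded away from its own.

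We prove two main results. Throughout, *unambiguous* means that a syntagma has at most one derivation (see Section 2.1). First, we construct two modules with growth rate $\sqrt k$ for which every unambiguous merge has growth rate at least $k$. More generally, we construct $r+1$ modules for which the same holds of every merge with at most $r$ derivations per syntagma. Second, we show that squaring is the worst case for the class of plain modules, to which our examples belong. Both results are proved at the level of context-free languages and can be read independently of LWFGs.

Section 2 defines merges and relates LWFGs to context-free grammars. Section 3 presents the modules. Section 4 proves the lower bound, and Section 5 the matching upper bound. Section 6 discusses the consequences for grammar development.

## 2. Lexicalized Well-Founded Grammars and Their Merges

We write $\epsilon$ for the empty string and $w^R$ for the reversal of $w$. We use two standard facts (Hopcroft & Ullman, 1979). Every deterministic context-free language has an unambiguous grammar. The usual conversion of a context-free grammar (CFG) to Chomsky normal form, without useless symbols, preserves its nonempty strings and does not increase the number of parse trees of any of them.

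### 2.1 Syntagmas and Derivations

We recall what we need from Muresan et al. (2005). A *syntagma* consists of a string and a semantic molecule, written $\mathit{head}\bowtie\mathit{body}$. The head assigns constants or variables to a finite set of attributes, fixed for each category and including $cat$. The body is a list of atoms. Syntagmas are identified up to renaming of variables.

The lexicon supplies the syntagmas of the preterminals. The other nonterminals have rules $A\to B_1\cdots B_n\colon\Phi$ with $n\ge1$. Here $\Phi$ is a finite system of equations among constants and attribute values of the heads $h,h_1,\dots,h_n$. To apply a rule, we rename the variables of the children apart, solve $\Phi$ by a most general unifier, concatenate the strings and the bodies, and check the resulting body against the ontology. A *derivation* is a tree of rule applications. Well-foundedness requires a partial order on the nonterminals, with the start symbol $S$ on top, in which every nonterminal other than a preterminal has a rule whose right-hand side symbols are strictly smaller.

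We write $L_\sigma(G)$ for the set of all syntagmas derived by $G$, and $W(G)$ for the set of strings of those with category $S$.

**Definition 1.** An LWFG is *$r$-ambiguous* if every syntagma has at most $r$ derivations. It is *unambiguous* if it is 1-ambiguous.

Definition 11 of Muresan et al. is worded in terms of a unique rule deriving each syntagma, and their Section 4 then works with *the* parse tree of a syntagma. We take uniqueness of the whole derivation as the definition, and our lower bound needs this reading. Uniqueness of the last rule alone would restrict nothing. Any grammar can achieve it by recording that rule in an attribute of an auxiliary category and then erasing the attribute with one unary rule.

A grammar is *normalized* if no right-hand side of length at least two is properly contained in another. It is *conform* to a sublanguage if it is unambiguous, the sublanguage needs all of its rules, and two conditions on chains of unary rules hold (their Definitions 13 and 16–18). An unambiguous grammar without unary rules is therefore conform to every sublanguage that contains its representative examples, one for each rule.

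### 2.2 Merges and Growth Rates

**Definition 2.** Let $G_0,\dots,G_r$ be LWFGs, called *modules*, with a common lexicon, ontology and start symbol. A *merge* of them is any LWFG $G$ with that lexicon, ontology and start symbol such that
$$L_\sigma(G_0)\cup\dots\cup L_\sigma(G_r)\subseteq L_\sigma(G).$$

The definition does not limit the size of $G$, its auxiliary categories and attributes, or the way it is found.

**Definition 3.** For a nonempty language $L$, let $f_L(n)$ be the number of its strings of length at most $n$. Its *growth rate* is
$$\gamma(L)=\limsup_{n\to\infty} f_L(n)^{1/n},$$
and its *entropy* is $\log\gamma(L)$. For an LWFG we put $\gamma(G)=\gamma(W(G))$.

### 2.3 Plain Grammars

From now on the ontology accepts every body, and each letter $e$ of the alphabet $\Sigma$ has its own preterminal $T_e$ and the single molecule
$$[cat=T_e,\ head=X]\bowtie[X.isa=e].$$
In rules we write $e$ for $T_e$.

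**Definition 4.** A rule $A\to B_1\cdots B_n$ is *plain* if its heads have only the attributes $cat$ and $head$, and its constraint is
$$h.cat=A,\qquad h_i.cat=B_i,\qquad h.head=h_i.head\qquad(1\le i\le n).$$
A grammar is plain if all its rules are.

The auxiliary-verb rules of Muresan et al. identify head variables in the same way. A plain grammar has the same derivations as its underlying CFG. A derivation of $w=e_1\cdots e_n$ from $A$ yields the syntagma
$$\sigma_A(w)=\bigl(w,\ [cat=A,\ head=X]\bowtie[X.isa=e_1,\dots,X.isa=e_n]\bigr).$$

Our modules will be plain, but their merges need not be. The following lemma handles arbitrary constraints.

**Lemma 1.** *Let $G$ be an $r$-ambiguous LWFG over this lexicon. Then $\{w:\sigma_S(w)\in L_\sigma(G)\}$ has a CFG in which every string has at most $r$ parse trees.*

*Proof.* Call a derivation *live* if the subject of every atom of its body is a variable that occurs in its head. A subject that has become a constant remains one. A variable that is absent from the head takes part in no later equation, and so never returns to a head. Hence all subderivations of a live derivation are live. Every derivation of $\sigma_S(w)$ is live.

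The *state* of a live derivation is its head, up to renaming, with a mark on each variable that occurs in the body. There are finitely many states. For live children, their states determine whether a given rule applies, whether the result is live, and the state of the result.

Take the states as nonterminals, with one production for each such transition and one for each lexical entry. Take $[cat=S,\ head=X]$, with $X$ marked, as the start symbol. The live derivations with this state and string $w$ are exactly the derivations of $\sigma_S(w)$. Labelling their nodes by states maps them onto the parse trees of $w$. □

## 3. The Modules

Let $\Delta$ be an alphabet of $k\ge2$ letters, and let $\Sigma=\Delta\cup\{a,b\}$ with $a,b\notin\Delta$. For $r\ge1$ and $0\le\rho\le r$, define
$$L_{r,\rho}=\{\,a^{ri}\,yxz\,b^{rj}\,x^R\ :\ i,j\ge1,\ x\in\Delta^+,\ y\in\Delta^{\rho i},\ z\in\Delta^{(r-\rho)j}\,\}.$$
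In each language, the last part of a string mirrors a factor of the middle part. The runs of $a$ and $b$ locate that factor, and each $\rho$ reads them differently. All these languages lie in
$$L_*=\{\,a^i\,yxz\,b^j\,x^R\ :\ i,j\ge1,\ x\in\Delta^+,\ y,z\in\Delta^*,\ |y|\le i,\ |z|\le j\,\}.$$

Mirroring a factor is the device behind Shamir's (1971) language of unbounded ambiguity. That language already has growth rate $k$, because $y$ and $z$ are free. The two runs make each letter of $y$ and $z$ cost two positions, as each letter of $x$ does.

**Lemma 2.** *The languages $L_*$ and $L_{r,\rho}$ have growth rate $\sqrt k$, and each $L_{r,\rho}$ is deterministic context-free. For each $r$ there are plain, normalized, unambiguous modules $G_0,\dots,G_r$ without unary rules such that $W(G_\rho)=L_{r,\rho}$. They share only $S$ and the preterminals, and $S$ occurs on no right-hand side.*

*Proof.* A string of $L_*$ of length at most $n$ is determined by $i,j,|y|,|z|$ and the string $yxz$, which has length at most $n/2$. Thus $f_{L_*}(n)\le 2n^4k^{n/2}$. Varying only $x$ gives $\gamma(L_{r,\rho})\ge\sqrt k$.

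A deterministic pushdown automaton for $L_{r,\rho}$ counts the $a$'s and uses the count to skip $y$. It pushes the following letters of $\Delta$ and pops $r-\rho$ of them for every $r$ letters $b$. It then compares the remaining nonempty stack with the rest of the input.

Take an unambiguous grammar for $L_{r,\rho}$ in Chomsky normal form, with $S$ on no right-hand side and with its other nonterminals private to $\rho$. Eliminate the rules $A\to e$ by adding the variants of the binary rules in which occurrences of $A$ are replaced by $T_e$. Remove useless symbols. The language is unchanged because it has no string of length one, and the grammar remains unambiguous. All its rules are binary, so it is normalized. Ordering the nonterminals by least derivation height, with $S$ moved to the top, makes it well-founded. Finally, give the rules plain constraints. □

**Example.** For $r=1$ we can use the following normalized modules, in which $e$ ranges over $\Delta$. For $k=2$ they have twelve and thirteen rules.

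| $G_0$: the mirrored factor is a prefix | $G_1$: the mirrored factor is a suffix |
|---|---|
| $S\to aU,\quad S\to AU$ | $S\to YV$ |
| $A\to aa,\quad A\to Aa$ | $Y\to ae,\quad Y\to aYe$ |
| $U\to eUe,\quad U\to eZe$ | $V\to eVe,\quad V\to ebe,\quad V\to eBe$ |
| $Z\to eb,\quad Z\to eZb$ | $B\to bb,\quad B\to Bb$ |

The regular language $a^+\Delta^+b^+\Delta^+$ contains both languages and has growth rate $k$. It checks neither the counts nor the mirror image. We now show that no unambiguous merge has a smaller growth rate.

## 4. Overgeneralization of Merges

Pumping proofs of inherent ambiguity exclude a parse by pumping it to a string outside the language. We cannot do this, because a merge may accept any particular string. We use counting to exclude parses. If the language is small, there are two strings that the grammar can handle only by matching them against their own mirror images, apart from a limited amount that it can charge to the $a$'s and $b$'s. This forces each parse tree to keep one alignment between the two halves of a string. We then obtain $r+1$ different alignments for the same string.

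### 4.1 Frames

Let $H$ be a CFG in Chomsky normal form without useless symbols, and let $f=f_{L(H)}$. Choose an integer $c$ such that, for all nonterminals $A$ and $B$, there are strings $x,y,z$ with
$$S\Rightarrow^*xAz,\qquad B\Rightarrow^*y,\qquad |xyz|\le c.$$

**Definition 5.** A pair of strings $(s,t)$ is a *frame* if $xsytz\in L(H)$ for some strings $x,y,z$ with $|xyz|\le c$. Its *sides* are $s$ and $t$, and its *size* is $|st|$.

Frames have three properties.

- **F1.** If $A\Rightarrow^*sBt$, then $(s,t)$ is a frame. If $A\Rightarrow^*s$, then $(s,\epsilon)$ is a frame.
- **F2.** The pair $(s,\epsilon)$ is a frame if and only if $(\epsilon,s)$ is.
- **F3.** At most $(c+1)^2f(i+j+c)$ frames have $|s|=i$ and $|t|=j$.

F1 follows from the choice of $c$, and F2 from regrouping $x,y,z$. For F3, the string $xsytz$ and the lengths $|x|,|y|$ determine the frame.

### 4.2 Two Generic Blocks

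Fix an integer $\tau\ge1$ and put $\ell=5\tau$. A *block word* is a word over two symbols $p,q$, called blocks. Once $p$ and $q$ have been given values in $\Delta^\ell$, a block word spells a string over $\Delta$. We use the same name for the block word and for this string.

Each position of the string has a *source* in $\{p,q\}\times\{1,\dots,\ell\}$, namely its block symbol and its place in that block. A *window* is the sequence of sources along at most $2\tau$ consecutive positions of a block word. It may be empty. No source occurs twice in a window. A window meets at most two blocks, so there are at most $4\ell$ windows of each length.

**Lemma 3.** *Suppose that $f(n)\le k^n/n^5$ for all large $n$. Then $\tau$ and the values of $p,q$ can be chosen with the following property. Whenever two windows with no common source spell $s$ and $t$, and $\tau\le|st|\le2\tau$, the pair $(s,t^R)$ is not a frame.*

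*Proof.* Choose the $2\ell$ letters of $p$ and $q$ independently and uniformly. For two fixed windows as in the statement, $(s,t^R)$ is uniform among the pairs of strings over $\Delta$ with the given lengths. Put $n=|st|$. By F3, for large $\tau$ this pair is a frame with probability at most
$$\frac{(c+1)^2f(n+c)}{k^n}\le\frac{(c+1)^2k^c}{\tau^5}.$$
There are at most $(4\ell(2\tau+1))^2=O(\tau^4)$ pairs of windows. For large $\tau$, the sum of these probabilities is less than one. □

### 4.3 The Shift of a Parse Tree

Fix $\tau,p,q$ as in Lemma 3. Consider a string
$$w=a^d\,u\,b^d\,v^R,$$
where $d\ge1$, $u$ and $v$ are block words, and $u$ has $n_u>2d$ blocks. Number the positions and the blocks of both $u$ and $v$ **from right to left**, starting at 1. Block $\mu$ then consists of the positions in $((\mu-1)\ell,\mu\ell]$.

A node of a parse tree has *span* $(i,j)$ if it covers exactly the last $i$ letters of $u$, all of $b^d$, and the first $j$ letters of $v^R$.

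**Lemma 4.** *For every parse tree of $w$ in $H$ there is an integer $g$, called its shift, such that:*

*(i) Every node with span $(i,j)$ and $i>d\ell$ satisfies $|i-j-g\ell|<2\tau$.*

*(ii) For every $\mu$ with $d<\mu\le n_u-d$, some node has a span $(i,j)$ with $i$ in block $\mu$ of $u$ and $j$ in block $\mu-g$ of $v$. These two blocks are the same symbol.*

Since $4\tau<\ell$, any single node as in (i) determines the shift.

*Proof.* We view the parse tree as a full binary tree whose leaves are the positions of $w$. Lemma 3 with one empty window, together with F2, gives the following fact.

> $(\ast)$ If $s$ is a factor of $u$ or of $v^R$ and $\tau\le|s|\le2\tau$, then neither $(s,\epsilon)$ nor $(\epsilon,s)$ is a frame.

*Step 1: unmarked nodes are small.* Call a node *marked* if it covers an $a$ or a $b$. An unmarked node covers a factor of $u$ or of $v^R$. Suppose that it covers at least $\tau$ letters. Descend to the larger child as long as the current node covers more than $2\tau$ letters. We reach a node that covers between $\tau$ and $2\tau$ letters, contrary to F1 and $(\ast)$. So every unmarked node covers fewer than $\tau$ letters.

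*Step 2: one path produces nearly all of $u$.* Group the marked nodes according to the set of $a$- and $b$-positions that they cover. Each group is a downward path. Its lowest node is either one of the $2d$ marked leaves or one of the $2d-1$ nodes with two marked children. Hence there are $4d-1$ groups.

Every other node of a group has one child in the group and one unmarked child. We say that the group *sheds* the letters of that unmarked child. Each letter of $u$ and $v^R$ is shed by exactly one group.

A group can shed on the left only if its set of positions begins with the first $b$. It can shed on the right only if this set ends with the last $a$ or the last $b$. Thus a group can shed on both sides only if its set consists of exactly the $b$'s. Call this group, if it exists, the *spine*. Its nodes are precisely those that have a span.

Any other group sheds on one side only. What it sheds is a factor of $u$ or of $v^R$, in steps of fewer than $\tau$ letters. If the total were at least $\tau$, an initial part of the path would shed between $\tau$ and $2\tau$ letters, contrary to F1 and $(\ast)$. These groups therefore shed fewer than $4d\tau$ letters altogether.

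Since $u$ has $n_u\ell>10d\tau$ letters, the spine exists. Its top node has $i>n_u\ell-4d\tau$, and its bottom node has $i<4d\tau$. Each step down the spine decreases one of $i,j$ by less than $\tau$ and leaves the other unchanged.

*Step 3: the alignment cannot drift.* Let $\nu$ be a spine node with span $(i,j)$ and $i>d\ell=5d\tau$. The spine sheds more than $\tau$ letters from $\nu$ downwards. Go down to the first node at which at least $\tau$ letters have been shed, and let $(i',j')$ be its span. Fewer than $2\tau$ letters have been shed.

By F1 these letters form a frame $(s,t^R)$, where $s$ occupies the positions $(i',i]$ of $u$ and $t$ occupies the positions $(j',j]$ of $v$. By Lemma 3, some $\alpha\in(i',i]$ and $\alpha'\in(j',j]$ have the same source. They lie in blocks with the same symbol, and $\alpha-\alpha'=g_\nu\ell$ for an integer $g_\nu$. Both $i-\alpha$ and $j-\alpha'$ lie in $[0,2\tau)$, so
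$$|i-j-g_\nu\ell|<2\tau.$$

The nodes with $i>d\ell$ form an initial part of the spine. Between consecutive nodes $\nu,\nu'$ of this part, $i-j$ changes by less than $\tau$. Therefore
$$|g_\nu-g_{\nu'}|\,\ell<2\tau+\tau+2\tau=\ell.$$
So all the $g_\nu$ have a common value $g$, which proves (i).

*Step 4: aligned blocks agree.* Let $d<\mu\le n_u-d$. By Step 2, along the spine $i$ falls from above $\mu\ell$ to below $(\mu-1)\ell$, in steps smaller than $\tau$. Some spine node therefore has
$$\mu\ell-3\tau<i\le\mu\ell-2\tau.$$
In particular $i>d\ell$. The position $\alpha$ from Step 3 and the number $j+g\ell$ both differ from $i$ by less than $2\tau$, so both lie in $((\mu-1)\ell,\mu\ell]$. Hence $i$ and $\alpha$ lie in block $\mu$ of $u$, while $j$ and $\alpha'$ lie in block $\mu-g$ of $v$. Since $\alpha$ and $\alpha'$ have the same source, (ii) follows. □

### 4.4 Overgeneralization Theorem

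The last step uses the factorial pumping familiar from Ogden (1968). The shift tells the resulting trees apart.

**Lemma 5.** *Suppose that $f(n)\le k^n/n^5$ for all large $n$. There is a constant $C$, depending only on $H$, with the following property. For every $r\ge1$ such that $L(H)\supseteq L_{r,0}\cup\dots\cup L_{r,r}$, some string of length at most $Cr$ has at least $r+1$ parse trees in $H$.*

*Proof.* Choose $\tau,\ell,p,q$ by Lemma 3. Let $n_H$ be the number of nonterminals of $H$, and put
$$N=n_H\ell^2+1,\qquad M=N+N!,\qquad P=qp^M.$$
None of these depends on $r$. Now put $d=r(M+1)\ell$ and $m=r\ell+1$. For $0\le\rho\le r$, define
$$v=P^m\,qp^N\,P^m,\qquad u_\rho=P^\rho\,v\,P^{r-\rho},\qquad w_\rho=a^d\,u_\rho\,b^d\,v^R.$$
Taking $i=j=(M+1)\ell$ in the definition of $L_{r,\rho}$ shows that $w_\rho\in L_{r,\rho}$. Fix a parse tree of $w_\rho$ in $H$.

We first determine its shift. Put $\kappa=m(M+1)$, so that $\kappa>d$, and put $g_\rho=(r-\rho)(M+1)$. Since $N\ne M$, the block word $qp^Nq$ occurs exactly once in the block word $v$. It occupies blocks $\kappa,\dots,\kappa+N+1$ and has $\kappa$ blocks to its left.

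Its copy in $u_\rho$ has these block numbers increased by $g_\rho$, and all of them lie in the range of Lemma 4(ii). If the shift is $g$, then $qp^Nq$ must therefore occur in $v$ at blocks $\kappa+g_\rho-g,\dots,\kappa+N+1+g_\rho-g$. By uniqueness, $g=g_\rho$.

Next we pump. Lemma 4(ii) gives a spine node for each of the $N$ blocks $p$ in this occurrence. By the choice of $N$, two of these nodes have the same nonterminal $A$, the same $i\bmod\ell$ and the same $j\bmod\ell$. Let the upper one have span $(i,j)$ and the lower one span $(i',j')$. If their block numbers differ by $\delta$, then $1\le\delta<N$ and
$$i-i'=j-j'=\delta\ell.$$

The part of the tree between them is a derivation $A\Rightarrow^*sAt^R$. Here $s$ and $t$ are factors of length $\delta\ell$ of the distinguished $p^N$ in $u_\rho$ and in $v$, respectively. The string $p^N$ has period $\ell$, so each extra copy of this derivation lengthens both runs by $p^\delta$. Inserting $N!/\delta$ extra copies gives a parse tree of
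$$w^*=a^d\,P^{2m+1+r}\,b^d\,(P^{2m+1})^R.$$
This string does not depend on $\rho$.

The subtree at the lower node is unchanged. That node still has span $(i',j')$, with $i'>d\ell$ and $|i'-j'-g_\rho\ell|<2\tau$. By Lemma 4(i) applied to $w^*$, the new tree has shift $g_\rho$. The numbers $g_0,\dots,g_r$ are distinct, so $w^*$ has at least $r+1$ parse trees. Finally,
$$|w^*|=2d+(4m+2+r)(M+1)\ell\le(4\ell+9)(M+1)\ell\,r.\qquad\square$$

**Theorem 1 (Overgeneralization Theorem).** *Let $k\ge2$ and $r\ge1$, and let $G_0,\dots,G_r$ be the modules of Lemma 2.*

*(i) The union of their rules is an $(r+1)$-ambiguous merge. It generates exactly $W(G_0)\cup\dots\cup W(G_r)$, which has growth rate $\sqrt k$.*

*(ii) Every $r$-ambiguous merge $G$, plain or not, satisfies*
$$f_{W(G)}(n)>k^n/n^5\quad\text{for infinitely many }n.$$
*In particular, $\gamma(G)\ge k$.*

*(iii) The same bound holds for the language of any CFG that generates a superset of $L_{r,0}\cup\dots\cup L_{r,r}$ with at most $r$ parse trees per string.*

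*Proof.* In the union of the rules, the top rule of a derivation of category $S$ selects a module, and the rest of the derivation stays in that module. With Lemma 2, this gives (i).

For (iii), convert the CFG to Chomsky normal form. If the bound failed, Lemma 5 would give a string with $r+1$ parse trees.

For (ii), the language $\{w:\sigma_S(w)\in L_\sigma(G)\}$ contains every $L_{r,\rho}$ and is contained in $W(G)$. Apply Lemma 1 and (iii). □

Letting $r$ grow gives one language for which no sublinear amount of ambiguity is enough.

**Theorem 2.** *The language $L_*$ has growth rate $\sqrt k$ and a CFG in which strings of length $n$ have at most $n$ parse trees. For every CFG whose language contains $L_*$ and has growth rate less than $k$, the largest number of parse trees of a string of length at most $n$ is $\Omega(n)$.*

*Proof.* The languages $\{a^iy:i\ge1,\ |y|\le i\}$ and $\{zb^j:j\ge1,\ |z|\le j\}$, with $y,z\in\Delta^*$, are deterministic. Take unambiguous grammars for them, with disjoint nonterminals and start symbols $Y$ and $Z$. Add the rules $S\to YV$, $V\to eVe$ and $V\to eZe$ for $e\in\Delta$. The resulting grammar generates $L_*$. The last $b$ of a string determines $|x|$, so a parse tree is determined by the position at which $Y$ ends.

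For the second claim, $L_*$ contains $L_{r,\rho}$ for all $r$ and $\rho$. Convert the given CFG to Chomsky normal form and apply Lemma 5 with $r=\lfloor n/C\rfloor$. □

## 5. A Merge That Matches the Lower Bound

We now show that plain modules cannot force more than squaring. We cut a parse tree into frames and charge each side of a frame for the whole frame. This at most doubles the total charge, and the charges can then be added up from left to right without knowing which sides belong together. The ingredients are tree clustering, as in Frederickson (1985), and block coding, as in Ziv and Lempel (1978).

Let $H$ be as in Section 4.1, over any alphabet $\Sigma$ and with no assumption on $f$. For a nonempty string $s$, let $\omega(s)$ be the least size of a frame that has $s$ as a side, or $\infty$ if there is none.

**Lemma 6.** *Let $N\ge1$. Every $w\in L(H)$ of length $n>N$ has a factorization $w=s_1\cdots s_m$ such that*
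$$m\le6n/N,\qquad 1\le|s_i|\le2N,\qquad \sum_i\omega(s_i)\le2n.$$

*Proof.* Fix a parse tree, and call a node *heavy* if it covers more than $N$ letters. Suppose that $\lambda$ heavy nodes have no heavy child. They cover disjoint factors of lengths between $N+1$ and $2N$, so $\lambda\le n/N$. Each of them gives a frame $(s,\epsilon)$.

Exactly $\lambda-1$ nodes have two heavy children. The remaining heavy nodes form at most $2\lambda-1$ maximal paths. Each node on such a path sheds a child that covers at most $N$ letters. Cut each path into segments from the top, ending a segment as soon as it has shed at least $N$ letters. By F1, each segment gives a frame of size less than $2N$.

The sides of all these frames partition $w$ into factors. At most $n/N$ of the frames have size at least $N$. Each of the others is the last segment of a path, so there are at most $2n/N$ of them. Hence there are at most $6n/N$ nonempty sides. For each side, $\omega$ is at most the size of its frame, and the sizes of the frames sum to $n$. □

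**Theorem 3 (Covering Theorem).** *Let $L\subseteq\Sigma^+$ be a nonempty context-free language and let $\eta>0$. There is a deterministic context-free language $K$ with $L\subseteq K\subseteq\Sigma^+$ and*
$$\gamma(K)\le\gamma(L)^2+\eta.$$

*Proof.* Let $H$ generate $L$, and fix $\beta>\gamma(L)\ge1$. By F3, at most $2n(c+1)^2f(n+c)$ strings have $\omega(s)=n$. Hence $\sum_s\beta^{-\omega(s)}$ converges. Choose an integer $D\ge1$ such that
$$\sum_s\beta^{-(\omega(s)+D)}\le\tfrac12.$$
Fix an integer $Q\ge1$, put $N=6DQ$, and fix an integer $M>2N$. Let $E$ be the number of strings of length at most $2N$. It does not depend on $M$.

For $z\in\Sigma^M$, let $\mathrm{cost}(z)$ be the minimum of $\sum_i(\omega(s_i)+D)$ over all factorizations
$$z=x\,s_1\cdots s_m\,y,\qquad m\ge0,\quad |x|,|y|\le2N,$$
with the $s_i$ nonempty. The minimum may be infinite. Summing over all such factorizations gives
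$$\sum_{z\in\Sigma^M}\beta^{-\mathrm{cost}(z)}\le E^2\sum_{m\ge0}2^{-m}=2E^2.\tag{1}$$

Cut an arbitrary string $w$, from the left, into chunks of length $M$ and a shorter remainder. Let $\mathrm{cost}(w)$ be the sum of the costs of its complete chunks. Define
$$K=\{w\in\Sigma^+:\ \mathrm{cost}(w)\le(2+1/Q)|w|\}.$$

*The language $K$ is deterministic.* A pushdown automaton keeps the current incomplete chunk in its finite control. For the prefix $w$ read so far, it maintains the integer $(2Q+1)|w|-Q\,\mathrm{cost}(w)$, with the sign in the control and the absolute value in unary on the stack. It accepts a nonempty input when this integer is nonnegative. A chunk of infinite cost sends it to a rejecting sink.

*The language $K$ contains $L$.* A string shorter than $M$ has cost zero. For any other $w\in L$, of length $n$, take the factorization of Lemma 6. Each complete chunk consists of whole factors and at most two partial factors, each of length at most $2N$. No whole factor lies in two chunks. Thus
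$$\mathrm{cost}(w)\le2n+D\cdot 6n/N=(2+1/Q)n.$$

*The language $K$ is small.* By (1),
$$\sum_{|w|=n}\beta^{-\mathrm{cost}(w)}\le|\Sigma|^M(2E^2)^{n/M}.$$
Each string of $K$ of length $n$ contributes at least $\beta^{-(2+1/Q)n}$ to this sum. Therefore
$$\gamma(K)\le\beta^{2+1/Q}(2E^2)^{1/M}.$$
It remains to choose $\beta$ close to $\gamma(L)$, then $Q$ large, and then $M$ large. □

**Theorem 4.** *Let $G_0,\dots,G_r$ be plain modules without useless nonterminals, and let $\gamma=\max_\rho\gamma(G_\rho)$. For every $\eta>0$ they have a plain, normalized, unambiguous merge $G$ with $\gamma(G)\le\gamma^2+\eta$. The exponent 2 cannot be lowered, even for two normalized unambiguous modules and merges that need not be plain.*

*Proof.* List the nonterminals of the modules, other than the preterminals, as $A_1,\dots,A_m$ with $A_m=S$. Let $L$ be the set of strings derived from any of them in any module. It is context-free. The strings of each nonterminal become sentences of its module when placed in one fixed context, so $\gamma(L)=\gamma$.

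Take $K\supseteq L$ from Theorem 3. Take an unambiguous grammar for $K$ in Chomsky normal form, without useless symbols, with fresh nonterminals and start symbol $A_0$. Add the rules $A_i\to A_{i-1}$ for $1\le i\le m$, and make all rules plain. Order the fresh nonterminals by least derivation height, and put $A_1,\dots,A_m$ above them in that order.

The resulting grammar $G$ is well-founded and unambiguous. It is normalized because no right-hand side is longer than two. It derives $\sigma_{A_i}(w)$ for every $i$ and every $w\in K$, so it is a merge, and $W(G)=K$.

The last claim follows from Theorem 1 with $r=1$. □

## 6. Relevance for Grammar Development

The two modules obtained for $r=1$ meet the hypotheses of the merging principle of Muresan et al. (2005). They are normalized, they are conform to every sublanguage containing their representative examples, and their nonterminal orders are consistent. Their cut nonterminal set is $\{S\}$. Since $S$ occurs on no right-hand side, the rules of one module never make use of a phrase of the other.

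The overgeneralization in Theorem 1 is therefore caused by the demand for unambiguity. Chains of nonterminals, auxiliary attributes, larger sublanguages and different learning algorithms cannot remove it, because the theorem covers every unambiguous merge that they could produce.

A grammar developer can avoid the cost by relaxing a requirement. One option is to allow as many derivations as there are modules, and Theorem 1 shows that one derivation fewer can already square the growth rate. Another is to record the module of origin in the head of each sentence. This changes the syntagmas, so the original annotated examples no longer belong to the combined grammar.

## 7. Conclusions

We have shown that a merge which preserves the syntagmas of two modules, and gives each syntagma one derivation, may have to square their growth rate (Theorem 1). For one fixed context-free language, every context-free superset with a smaller growth rate than the square needs linearly growing ambiguity (Theorem 2). For context-free languages and for plain modules, the square always suffices up to an arbitrarily small additive term (Theorems 3 and 4).

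Two questions remain. We do not know whether the additive term can be removed. We also do not know the worst case for modules with arbitrary compositional constraints. The lower bound applies to that larger class, but our upper bound does not cover it.
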